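# The Limits of Clip-and-Noise for Mean Estimation with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Kamath and Majid estimate a $d$-dimensional mean from $\tilde O(d)$ samples under pure differential privacy, whereas adding noise to a sum of clipped samples takes $d^{3/2}$. We prove that no choice of features and noise closes this gap. Suppose an estimator sees its data only through purely private noisy sums, taken adaptively over disjoint batches. At small constant error and constant privacy it needs $\Omega(d^{3/2}/\log d)$ samples, even for identity-covariance Gaussians. The features may take values in any abelian group, and the data-independent noise and the decoder are arbitrary. The bound is tight up to logarithms and has a tight extension to approximate privacy.

The same method shows that every purely pan-private estimator needs $\Omega(d^{5/4}/\log d)$ samples. For distributions with bounded covariance, so does every one-round robust shuffle protocol with pure privacy. Finally, we give a purely pan-private estimator with $O(d^{4/3})$ samples, so the $d^{3/2}$ bound does not extend to that model. All the bounds are unconditional.

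## 1 Introduction

The usual way to estimate a mean privately is to clip the samples, sum them, and add noise. A sum can be updated as data arrive or computed by secure aggregation, so nobody has to hold the raw data. With Gaussian noise, this approach gives approximate differential privacy (DP) from $\tilde O(d)$ samples. With Laplace noise it gives pure DP, but needs $d^{3/2}$ samples.

Hopkins, Kamath and Majid [HKM22] obtain pure DP from $\tilde O(d)$ samples in polynomial time. Their algorithm solves semidefinite programs over the whole dataset, and they present it as the first efficient one to go beyond "clip-and-noise". Their comparison is with particular noise distributions. One could still hope to sum higher moments or hashes of the samples, tailor the noise to those features, and decode nonlinearly.

> *Can pure DP and $\tilde O(d)$ samples be achieved with noisy sums, or by any algorithm that never holds unprotected data?*

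We show that they cannot, in the following models. An algorithm is $(\varepsilon,\delta)$-DP if replacing one sample raises the probability of any event from $p$ to at most $e^\varepsilon p+\delta$. It is $\varepsilon$-DP, or *pure*, if $\delta=0$.

**Definition 1.1 (Noisy sums).** A *noisy sum* over a batch $B$ is $Z+\sum_{i\in B}\phi_i(X_i)$. Here the $\phi_i$ map $\mathbb R^d$ into an abelian group, and the noise $Z$ is independent of the data. A *noisy-sum algorithm* requests finitely many noisy sums and post-processes them. Each request may depend on earlier answers and on public coins.

Call an estimator *$\alpha$-accurate* if, for every $\|\theta\|\le1$, on i.i.d. samples from $N(\theta,I_d)$ its output is within Euclidean distance $\alpha$ of $\theta$ with probability at least $3/5$. Throughout, $\varepsilon\le1$, $\alpha$ is below a small absolute constant, and $d$ is above a large one. The letters $c,C$ denote positive absolute constants.

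**Theorem 1.2 (Main Theorem).** Consider an $\alpha$-accurate noisy-sum algorithm using $n$ samples.

1. Suppose its batches are consecutive and disjoint, and each sum is $(\varepsilon,\delta)$-DP. If $C\le L\le d$ and $\delta\le\varepsilon e^{-L}/n$, then
$$n\ge \frac{c\,d\sqrt L}{\alpha\varepsilon\log L}.$$
In particular, pure DP requires $n\ge c\,d^{3/2}/(\alpha\varepsilon\log d)$.
2. Suppose every sum may use all the samples, the $j$th sum is $\varepsilon_j$-DP, and $\sum_j\varepsilon_j\le\varepsilon$ always. Then
$$n\ge c\min\Big\{\frac{d^{3/2}}{\alpha\varepsilon\log(d/\alpha)},\ \frac d{\varepsilon^2}\Big\}.$$

Ordinary clipping with the better of Gaussian and Laplace noise uses
$$\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\min\{d,\log(1/\delta)\}}}{\alpha\varepsilon}\Big)$$
samples, and the first term is needed without privacy. Part 1 therefore says that the textbook algorithm is optimal in its model, up to logarithms. Part 2 says the same under sample reuse when $\varepsilon\le\alpha/\sqrt d$.

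**Algorithms that keep no secrets.** A one-pass algorithm has states $S_0,\dots,S_n$. The state $S_t$ is a randomized function of $(S_{t-1},X_t)$, and the output is a randomized function of $S_n$. We place no limit on time or memory.

Call the algorithm *state-private* if each $S_t$ separately is $(\varepsilon,\delta)$-DP. It is *pan-private* [DNPRY10, AJM20] if each pair $(S_t,\text{output})$ is. Starting a running sum at Gaussian noise, and adding more at the end, gives approximate pan-privacy with $\tilde O(d)$ samples. Pure privacy costs polynomially more.

**Theorem 1.3.** If $\alpha\varepsilon\ge d^{-100}$, every $\alpha$-accurate, $\varepsilon$-state-private algorithm needs $n\ge c\,d^{5/4}/(\alpha\varepsilon\log d)$ samples.

Corollary 6.2 carries this bound to robust shuffling and secure aggregation. In these models, bounded covariance does not remove the gap between pure and approximate privacy, as it does in [HKM22].

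**Forgetting helps.** Our proof of Theorem 1.2(1) uses only that the states are private and that each update can be undone. The second condition cannot be dropped.

**Theorem 1.4.** For $\alpha\ge d^{-100}$ there is an $\varepsilon$-pan-private algorithm using $O(d^{4/3}/(\alpha^2\varepsilon))$ samples with the following guarantee. For every distribution with covariance at most $I$ and mean of norm at most $1$, it estimates the mean to error $\alpha$ with probability at least $2/3$.

We do not determine the pan-private exponent, which lies between $5/4$ and $4/3$.

### 1.1 Related Work

| Access to the data | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $d$ | $d$ [KSU20, HKM22] |
| Pan-private | $d^{5/4}$ (Theorem 1.3) | $d^{4/3}$ (Theorem 1.4) |
| Noisy sums on disjoint batches | $d^{3/2}$ (Theorem 1.2) | $d^{3/2}$ (Laplace noise) |

*Table 1: Samples under pure DP for constant $\alpha,\varepsilon$, ignoring logarithms. To our knowledge, the previous bounds in the last two rows were $d$ and $d^{3/2}$.*

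The geometric lower bounds of Hardt and Talwar [HT10] concern mechanisms that answer given linear queries on arbitrary datasets. Nikolov and Tang [NT23] treat unbiased estimators. Neither applies here, since our algorithm chooses its own queries, may be biased, and need only be accurate on Gaussian data.

The closest work in method is that of Cheu and Ullman [CU21]. They prove pan-private lower bounds by a hybrid argument that factors the influence of a sample through one private state, and we use the same factorization. Their argument tolerates inverse-polynomial $\delta$, where $\tilde O(d)$ samples suffice, so it cannot by itself give our bounds. The link between robust shuffling and pan-privacy is due to [BCJM21].

Recent extensions of the method of [HKM22] still require a curator who holds the data [CSS26]. Space lower bounds for private algorithms [ELM26] restrict the size of the state, which is unlimited here.

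## 2 Techniques

**A divergence that must grow.** We compare a *null* stream with mean $\theta$ to a *reference* stream whose mean is shifted in a random direction $u$. Accuracy forces a truncated Kullback–Leibler divergence between the two laws of the state to reach $\Omega(d)$. This is a Gaussian packing argument, with a correlation test like those used in fingerprinting [DSSUV15]. We then bound how much one sample can add.

**Two views of one update.** Feed both runs the same sample $x$, and let $\psi(\rho)$ be the divergence lost when $x$ has correlation $\rho$ with $u$. By data processing, $\psi\ge0$, with equality if the update can be undone. By privacy, $\psi$ is within $O(\varepsilon)$ of an inner product between a function of $x$ and a function of $u$. The progress made on an actual sample is at most the change in this inner product between $\rho=0$ and $\rho=\alpha/\sqrt d$.

The inner product is a power series in $\rho$ with polynomially bounded coefficients, so it is close to a polynomial of degree $O(\log d)$. Bernstein's inequality then bounds its slope. This passage from a factorization to a univariate polynomial follows Razborov's method in quantum communication [Raz03]. For updates that cannot be undone we have only a one-sided bound, and we must also control the variance over $u$. We do so by hiding binary-tree noise [DNPR10, CSS11] in the reference stream.

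**The algorithm.** Shifting a Gaussian by $v$ increases its density by at most a constant factor, provided its covariance also shrinks by $vv^\top$. A streaming algorithm cannot remove noise that it has already added. It can instead enlarge a noisy *record* of the covariance, which has the same effect for an observer. Subsampling and a constant probability of aborting turn this one-sided bound into pure DP, as in the parity learner of [KLNRS11].

## 3 Preliminaries

All spaces are standard Borel and all maps, including group operations, are measurable. Densities can therefore be chosen jointly measurable in their parameters.

We use two standard facts about Gaussians. If $w,x$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb E[A(x)B(w)]=\sum_k\rho^k\langle A_k,B_k\rangle$, where $A_k,B_k$ are the degree-$k$ Hermite components (Mehler's formula). Also, $\operatorname{Var}B(w)\le\mathbb E\|\nabla B(w)\|^2$ (Poincaré's inequality).

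### 3.1 A truncated divergence

Fix $L\ge2$ and put $\eta=e^{-L}$. For $r\in[0,\infty]$ define
$$f(r)=\log\frac{1+r}{\eta+r},\qquad G(r)=f(r)-rf'(r),$$
with $f,f',G$ equal to $0$ at $\infty$. The function $f$ is convex, and differentiation gives
$$0\le f,G\le L,\qquad -e^L\le f'\le0,\qquad |rf'|\le1,\qquad |rG'|\le\min\{1,r/\eta\}.\tag{1}$$

For finite measures let $D(P,Q)=\int f(dQ/dP)\,dP$. This is an $f$-divergence, so it is jointly convex and does not increase under Markov kernels. Tangent lines to $f$ give, for every measurable $r$,
$$D(P,Q)\ge\int G(r)\,dP+\int f'(r)\,dQ.\tag{2}$$
Equality holds for $r=dQ/dP$, taken to be $\infty$ on the singular part of $Q$. Hence, in the $L^1$ norm, $D$ is $L$-Lipschitz in $P$ and $e^L$-Lipschitz in $Q$.

### 3.2 Power series

**Lemma 3.1.** Let $\psi(\rho)=\sum_{k\ge0}c_k\rho^k$ on $[-1,1]$, with $\sum_{k\ge1}|c_k|\le Mb$ and $M\ge2$. Let $0\le\rho_0\le1/4$.

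(a) If $|\psi|\le b$, then $|\psi(\rho_0)-\psi(0)|\le Cb\rho_0\log M$.

(b) If $\psi\ge-b$ and $\psi(\rho_0)\ge0$, then $-\psi(0)\le b(2\sqrt M\rho_0+M\rho_0^2)$.

*Proof.* (a) Let $\pi$ be the truncation of $\psi$ to degree $k=\lceil\log_2M\rceil$. Then $|\pi|\le2b$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $|\pi'(\rho)|\le2bk/\sqrt{1/4-\rho^2}\le5bk$ for $|\rho|\le1/4$. The discarded terms at $\rho_0$ total at most $Mb\rho_0^{k+1}\le b\rho_0$.

(b) We may assume $\psi(0)<0$. Evaluating at $-M^{-1/2}$ gives $-b\le-c_1M^{-1/2}+b$, so $c_1\le2b\sqrt M$. Now use $0\le\psi(\rho_0)\le\psi(0)+c_1\rho_0+Mb\rho_0^2$. ∎

### 3.3 What accuracy implies

Let $C\le L\le d$ and $a=\alpha\sqrt L/d$. Draw $\theta\sim N(0,I/(4d))$ and $u\sim N(0,I)$ independently. In the *null* experiment the samples are i.i.d. $N(\theta,I)$. A *reference* experiment is any experiment with $X_t=\theta+au+\zeta_t$, where the whole sequence $(\zeta_t)$ is independent of $(\theta,u)$.

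**Lemma 3.2.** Let $y$ be the output of an $\alpha$-accurate estimator. Some event in $(\theta,u,y)$ has null probability at least $1/2$ and probability at most $e^{-L/144}$ in every reference experiment.

*Proof.* Put $\theta'=\theta+au$ and $u'=u-4ad\,\theta$. These jointly Gaussian vectors are uncorrelated, hence independent. The covariance of $u'$ is $(1+4a^2d)I\preceq2I$. Take the event
$$\|\theta'-y\|\le3\alpha\quad\text{and}\quad\langle\theta'-y,u'\rangle\ge ad/2.$$
In a reference experiment $u'$ is independent of $(\theta',y)$. The event then has probability at most $\exp(-(ad/2)^2/(36\alpha^2))=e^{-L/144}$.

In the null experiment $e=y-\theta$ is independent of $u$. With probability at least $1/2$, all of the following hold:
$$\|\theta\|\le1,\qquad \|e\|\le\alpha,\qquad 0.9d\le\|u\|^2\le4d,\qquad \langle e,u\rangle\le3\alpha\le0.1ad.$$
Then $\theta'-y=au-e$ has norm at most $3\alpha$. Its inner product with $u'$ is at least $(0.9-0.1-12\alpha)ad\ge ad/2$. ∎

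By data processing and convexity, the null and reference laws of the final state satisfy
$$\mathbb E\,D(\text{null},\text{reference})\ge\tfrac12f(2e^{-L/144})\ge L/300.\tag{3}$$
Here the laws are conditioned on $(\theta,u)$, and the reference may be conditioned on further variables. The same lower bound holds with the Kullback–Leibler divergence KL in place of $D$.

## 4 A Meta-Theorem on Private Updates

Fix $\theta$ and a time $t$ in an $(\varepsilon,\delta)$-state-private algorithm, where $\delta\le\varepsilon e^{-L}$. Call the update at time $t$ *reversible* if $S_{t-1}$ is a function of $(S_t,X_t)$.

Let $p$ and $P$ be the null laws of $S_{t-1}$ and $S_t$. Let $V$ be a random variable that determines a standard Gaussian vector $w$. Let $q_V$ be the law of $S_{t-1}$ on some random stream whose distribution depends on $V$. Let $Q_V$ be the law after one further independent sample from $N(\theta+\rho_0w,(1-\rho_0^2)I)$, where $0\le\rho_0\le1/4$. Write
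$$r_V=dQ_V/dP,\qquad \Delta=\mathbb E_V\big[D(P,Q_V)-D(p,q_V)\big].$$

**Theorem 4.1.**

(a) If the update is reversible, then $\Delta\le C\varepsilon\rho_0\log L+4\delta L$.

(b) Suppose $\delta=0$ and $\int\operatorname{Var}\big(\mathbb E[G(r_V(s))\mid w]\big)\,dP(s)\le\sigma^2$, where $\sigma\ge2$. Then $\Delta\le C\varepsilon(\rho_0\sqrt\sigma+\rho_0^2\sigma)$.

*Proof.* We drop the subscript $V$ from $q,Q,r$. Let $P_x$ and $Q_x$ be the results of updating $p$ and $q$ with the fixed sample $x$. Define
$$F(V,x)=D(p,q)-\int G(r)\,dP_x-\int f'(r)\,dQ.$$
Let $\psi(\rho)=\mathbb EF(V,x)$ for $x=\theta+\rho w+\sqrt{1-\rho^2}\,g$, where $g$ is an independent standard Gaussian.

*Step 1: two values of $\psi$.* At $\rho=0$ the average of $P_x$ is $P$, so equality in (2) gives $\psi(0)=-\Delta$. At $\rho=\rho_0$, given $V$, the average of $P_x$ is the image of $p$ under the kernel that sends $q$ to $Q$. Inequality (2) and data processing give $\psi(\rho_0)\ge0$.

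*Step 2: pointwise bounds.* Privacy is preserved by averaging over streams. So $P_x$ and $P$ are $(\varepsilon,\delta)$-indistinguishable, as are $Q_x$ and $Q$. Let $\ell_x$ and $\ell'_x$ be the densities $dP_x/dP$ and $dQ_x/dQ$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then
$$\|P_x-\ell_xP\|_1\le2\delta,\qquad\|Q_x-\ell'_xQ\|_1\le2\delta.$$
Since $|rf'|\le1$, both of the quantities
$$D(\ell_xP,\ell'_xQ)=\int\ell_x\,f(r\ell'_x/\ell_x)\,dP,$$
$$\int G(r)\ell_x\,dP+\int f'(r)\,dQ=\int\big[\ell_xf(r)+(1-\ell_x)rf'(r)\big]\,dP$$
are within $C\varepsilon$ of $\int\ell_xf(r)\,dP$. Restoring $P_x$ and $Q_x$ costs at most $4\delta L+2\delta e^L\le6\varepsilon$ in total. Thus, for every $V$ and $x$,
$$\big|F(V,x)-[D(p,q)-D(P_x,Q_x)]\big|\le C\varepsilon.$$
The bracket is nonnegative by data processing. For a reversible update it is zero, because one map sends $P_x$ to $p$ and $Q_x$ to $q$. Therefore $\psi\ge-C\varepsilon$ always, and $|\psi|\le C\varepsilon$ in case (a).

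*Step 3: a power series.* Define
$$\tilde\psi(\rho)=-\Delta-\int\mathbb E\big[(\ell_x(s)-1)\,G(r_V(s))\big]\,dP(s),$$
with $x$ distributed as in the definition of $\psi(\rho)$. Then $|\psi-\tilde\psi|\le2\delta L$.

Neither $P$ nor $\ell_x$ depends on $V$. For each $s$ we may therefore apply Mehler's formula to the functions $x\mapsto\ell_x(s)-1$ and $w\mapsto\mathbb E[G(r_V(s))\mid w]$. The first is bounded by $2\varepsilon$. By Cauchy–Schwarz, $\tilde\psi=\sum_kc_k\rho^k$ with
$$\sum_{k\ge1}|c_k|\le2\varepsilon\Big(\int\operatorname{Var}\big(\mathbb E[G(r_V(s))\mid w]\big)\,dP(s)\Big)^{1/2}.$$

In case (a) this is at most $\varepsilon L$, since $0\le G\le L$. Apply Lemma 3.1(a) to $\tilde\psi$ with $b=C\varepsilon$ and $M=L$, and use $\Delta\le\psi(\rho_0)-\psi(0)$. In case (b) we have $\tilde\psi=\psi$, and Lemma 3.1(b) applies with $b=C\varepsilon$ and $M=\sigma$. ∎

## 5 Lower Bounds for Noisy Sums

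### 5.1 Disjoint batches

**Theorem 5.1.** The bound of Theorem 1.2(1), under the same conditions on $L$ and $\delta$, holds for every $\alpha$-accurate, $(\varepsilon,\delta)$-state-private algorithm whose updates are reversible.

*Proof.* Use the reference with i.i.d. samples from $N(\theta+au,(1-a^2)I)$. Let $\Phi_t$ be the divergence $D$ between the null and reference laws of $S_t$, averaged over $(\theta,u)$. Then $\Phi_0=f(1)\le1$, and $\Phi_n\ge L/300$ by (3). Theorem 4.1(a), with $V=w=u$ and $\rho_0=a$, gives
$$L/300\le1+Cn\varepsilon\,\frac{\alpha\sqrt L}{d}\,\log L+4n\delta L.$$
The last term is at most $2$, and the claim follows. ∎

*Proof of Theorem 1.2(1).* Run the algorithm as a stream. Its state holds the public coins, the completed sums, and a register for the current batch. The register starts at that batch's noise $Z$, and step $t$ adds $\phi_t(X_t)$ to it.

The step is reversible: subtract $\phi_t(X_t)$, or delete the register if it was just opened. A partial sum is private, since it is a translate of the full sum with the remaining samples fixed. A changed sample enters one sum, and everything later is post-processing. So every state is $(\varepsilon,\delta)$-DP, and Theorem 5.1 applies. ∎

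### 5.2 Reusing samples

*Proof of Theorem 1.2(2).* Take $L=d$ and the reference of Theorem 5.1. Let $\mathcal M(X)$ be the transcript on $X$, and write $K(X,X')=\mathrm{KL}(\mathcal M(X)\|\mathcal M(X'))$. Given $(\theta,u)$, draw independently two null datasets $X,X''$ and a reference dataset $X'$. By (3) and convexity, $\mathbb EK(X,X')\ge d/300$.

We first show that $\mathbb EK(X,X'')\le n\varepsilon^2/2$. Fix $\theta$ and a transcript, and let $\lambda(X)$ be the log-likelihood of that transcript. It has bounded differences $\varepsilon$. By McDiarmid's moment bound, the convex function $\kappa(\beta)=\log\mathbb Ee^{\beta(\lambda-\mathbb E\lambda)}$ satisfies $0\le\kappa(\beta)\le\beta^2n\varepsilon^2/8$. The posterior mean of $\lambda$ exceeds its prior mean by $\kappa'(1)\le\kappa(2)-\kappa(1)\le n\varepsilon^2/2$. Averaging over transcripts proves the claim.

Next, the chain rule gives
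$$K(X,X')=\mathbb E\sum_jD_j\Big(\sum_i\big[\phi_{j,i}(X_i')-\phi_{j,i}(X_i)\big]\Big),\qquad D_j(g)=\mathrm{KL}(Z_j\|Z_j+g).$$
The requests here are those made on input $X$, so they are independent of $u$. Fix $\theta$, $X$ and the $j$th request, and replace $X''_i$ by $X'_i$ one index at a time.

At index $i$, let $g$ be the contribution of the other indices, and put $e(x)=\phi_{j,i}(x)-\phi_{j,i}(X_i)$. Privacy gives $|D_j(g+e(x))-D_j(g)|\le\varepsilon_j$. Translating both arguments of the divergence by $-e(x)$ gives
$$D_j(g+e(x))-D_j(g)=\mathrm{KL}(Z_j-e(x)\|Z_j)+\mathbb E_{Z_j}\big[(\ell_x-1)\Gamma_g\big].$$
Here $\ell_x$ is the density of $Z_j-e(x)$ relative to $Z_j$, and $\Gamma_g$ is the log-density of $Z_j$ relative to $Z_j+g$. We have $|\ell_x-1|\le2\varepsilon_j$ and $|\Gamma_g|\le n\varepsilon_j$.

Let $x-\theta$ be $\rho$-correlated with $u$ and independent of $g$ given $u$. The mean of the first term does not depend on $\rho$. By Mehler's formula, the mean of the whole expression satisfies Lemma 3.1(a) with $b=\varepsilon_j$ and $M=2+2n\varepsilon$. The replacement moves $\rho$ from $0$ to $a=\alpha/\sqrt d$. Summing over $i$ and $j$,
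$$d/300\le n\varepsilon^2/2+Cn\varepsilon\alpha d^{-1/2}\log(2+2n\varepsilon).$$
One of the two terms is at least $d/600$, which gives the theorem. ∎

## 6 Lower Bounds for Arbitrary Private States

We now prove Theorem 1.3, taking $L=d$ and $\delta=0$. We may assume $n\le d^2/(\alpha\varepsilon)$. By appending ignored samples, we may also assume $n=2^{H-1}$ with $H=O(\log d)$.

### 6.1 The reference stream

Identify the times with the leaves of a complete binary tree having $H$ levels. Give each node $\nu$ an independent standard Gaussian vector $v_\nu$, with $u$ at the root. Let $V_t$ list the $H$ vectors on the path to leaf $t$, and let $w_t$ be their sum divided by $\sqrt H$. The reference stream is
$$X_t=\theta+\rho_0w_t+\sqrt{1-\rho_0^2}\,g_t,\qquad\rho_0=a\sqrt H=\alpha\sqrt{H/d},$$
with independent standard Gaussians $g_t$. It has the form required in Section 3.3. At time $t$ we use Section 4 with $V=V_t$ and $w=w_t$, taking $q_V$ to be the reference law of $S_{t-1}$ given $V_t$.

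### 6.2 Variance

**Lemma 6.1.** The hypothesis of Theorem 4.1(b) holds with $\sigma=5H\sqrt d$.

*Proof.* Let $R(X,s)$ be the density of $S_t$ on the stream $X$, relative to $P$. Pure DP makes it bounded, and $r_V(s)=\mathbb E[R(X,s)\mid V]$.

Shift every vector of $V$ by $z/\sqrt H$. This moves $w$ by $z$ and fixes the part of $V$ orthogonal to $w$. We can cancel the effect on $X_1,\dots,X_t$ by shifting variables outside $V$:

- The times before $t$ are partitioned by at most $H-1$ left siblings of nodes on the path. If such a sibling $\nu$ has $k_\nu\le H$ proper ancestors, subtract $k_\nu z/\sqrt H$ from $v_\nu$.
- Subtract $\rho_0z/\sqrt{1-\rho_0^2}$ from $g_t$.

Differentiating the Gaussian density of these variables gives
$$\nabla_wr_V(s)=\mathbb E[\xi R\mid V],\qquad\xi=\sum_\nu\frac{k_\nu}{\sqrt H}v_\nu+\frac{\rho_0}{\sqrt{1-\rho_0^2}}\,g_t.$$
The vector $\xi$ is $N(0,\tau^2I)$ with $\tau\le H$. Put $T=20H^2d$. By (1) and Cauchy–Schwarz,
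$$\|\nabla_wG(r_V)\|^2\le\min\{1,r_V/\eta\}\,\frac{\mathbb E[\|\xi\|^2R\mid V]}{r_V}\le T+e^d\,\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|^2>T\}R\mid V\big].$$

Integrate over $s$, using $\int R\,dP=1$. Since $\Pr[\chi^2_d>20d]\le e^{-4d}$ and $\mathbb E\|\xi\|^4\le3H^4d^2$, the last term contributes at most $2H^2de^{-d}$. Poincaré's and Jensen's inequalities now bound the integrated variance by $21H^2d$. ∎

### 6.3 Proof of Theorem 1.3

Let $\Phi_t$ be the expected divergence between the null law of $S_t$ and its reference law given $V_t$, with $\Phi_0=f(1)$.

The law of $S_{t-1}$ given $V_t$ depends only on the vectors shared by $V_t$ and $V_{t-1}$. It is therefore a mixture of the laws given $V_{t-1}$, and convexity gives $\mathbb ED(p,q_{V_t})\le\Phi_{t-1}$. By Theorem 4.1(b) and Lemma 6.1,
$$\Phi_t-\Phi_{t-1}\le C\varepsilon\big(\alpha Hd^{-1/4}+\alpha^2H^2d^{-1/2}\big)\le C'\varepsilon\alpha d^{-1/4}\log d.$$
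Since $\Phi_0\le1$ and $\Phi_n\ge d/300$ by (3), the theorem follows. ∎

### 6.4 Shuffling and secure aggregation

In a one-round protocol, each of $n$ users applies the same randomizer to their sample, possibly using public coins. The analyst sees the multiset of messages (shuffling) or their sum in an abelian group (secure aggregation). The protocol is *robustly $\varepsilon$-DP* if this view is $\varepsilon$-DP whenever at least $n/2$ users take part. The users' noise may depend on their data.

**Corollary 6.2.** Let $\alpha\varepsilon\ge d^{-100}$. Suppose a robustly $\varepsilon$-DP protocol has error at most $\alpha$, with probability $2/3$, on every distribution with covariance at most $I$ and mean of norm at most $1$. Then $n\ge c\,d^{5/4}/(\alpha\varepsilon\log d)$.

*Proof.* We use the reduction of [BCJM21, CU21]. Draw $N\sim\mathrm{Bin}(n,1/30)$ publicly, capped at $\lfloor n/2\rfloor$. Start with the combined messages of $n-N$ users holding $0$. Then add the messages of the first $N$ stream elements, one at a time. Every state is $\varepsilon$-DP.

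The cap matters with probability at most $1/15$. Apart from that, on a stream from $N(\theta,I)$ we have simulated the protocol on $\frac{29}{30}\delta_0+\frac1{30}N(\theta,I)$. This mixture has mean $\theta/30$ and covariance at most $I$. Multiplying the estimate by $30$ gives a $30\alpha$-accurate algorithm, and Theorem 1.3 applies. ∎

## 7 A Pan-Private Upper Bound

We prove Theorem 1.4.

### 7.1 Algorithm

Set
$$R=8\sqrt d/\alpha,\qquad\Lambda=3d^{1/3},\qquad m=\Lambda R^2,\qquad n=\lceil25m/\varepsilon\rceil,$$
$$s=\frac1{4\sqrt\Lambda},\qquad b^2=\frac s{2\sqrt d},\qquad\Sigma(W)=2I+\frac W{2\sqrt d},\qquad h(y)=\max\{y-1,0\}.$$
The state is either an absorbing symbol $\bot$ or a pair $(W,Y)$, where $W$ is a symmetric matrix and $Y\in\mathbb R^d$. Inner products of matrices are Frobenius.

1. **Start.** Draw a symmetric $W_0$ with density proportional to $e^{-\|W_0\|_F^2/2}$. Enter $\bot$ with probability $1/20$, and also if $\Sigma(W_0)\not\succeq I$. Otherwise draw $Y_0\sim N(0,\Sigma(W_0))$.
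2. **Update.** Keep $X_t$ with probability $m/n$, without storing the coin. Set $z_t=X_t/R$ if it is kept and $\|X_t\|\le R$, and $z_t=0$ otherwise. With $\phi_t=s\,z_tz_t^\top$, put
$$W_t=W_{t-1}+\phi_t,\qquad Y_t=Y_{t-1}+bz_t.$$
Survive with probability $e^{-h(\langle\phi_t,W_t\rangle)}$, and otherwise enter $\bot$.
3. **Output.** Return $\bot$ with probability $1/20$, and also if the state is $\bot$ or $\Sigma(W_n)\not\preceq4I$. Otherwise draw $Y'\sim N(0,5I-\Sigma(W_n))$ and return $\frac R{bm}(Y_n+Y')$.

### 7.2 Privacy analysis

**Lemma 7.1.** If $\Sigma\succeq I$ and $\|v\|\le1$, the density of $N(v,\Sigma)$ is everywhere at most $\sqrt{2e}$ times that of $N(0,\Sigma+vv^\top)$.

*Proof.* We have $\det(\Sigma+vv^\top)\le2\det\Sigma$. Also,
$$y^\top(\Sigma+vv^\top)^{-1}y=\min_\beta\big[(y-\beta v)^\top\Sigma^{-1}(y-\beta v)+\beta^2\big].$$
Take $\beta=1$. ∎

Fix the observed time $t$, an index $i$, and all $z_j$ with $j\ne i$. Let $\nu$ be the law of $(S_t,\text{output})$ for a given $z_i$, and let $\nu_0$ be that law for $z_i=0$. We show that
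$$\nu\le20\,\nu_0.\tag{4}$$
This suffices. Averaging over the $i$th coin gives a law between $(1-m/n)\nu_0$ and $(1+19m/n)\nu_0$, whatever $X_i$ is. These factors have ratio at most $e^\varepsilon$.

Put $v=bz_i$. We use that $\Sigma(W+\phi_i)=\Sigma(W)+vv^\top$, and that $\langle\phi_i,\phi_j\rangle\ge0$ for all $j$.

*Case $i\le t$.* The output is a post-processing of $S_t$, so consider $S_t$ alone. The atom $\bot$ has probability at least $1/20$ when $z_i=0$.

Now compare densities at a given state $(W,Y)$, which determines $W_0,\dots,W_t$. To reach that state with $z_i=0$, each $W_j$ with $j<i$ must be larger by $\phi_i$, while the later ones are unchanged. The condition $\Sigma(W_0)\succeq I$ is preserved. The log of the density ratio has four contributions:

- The density of $W_0$ contributes $\langle W_0,\phi_i\rangle+\|\phi_i\|_F^2/2$.
- Survival before time $i$ contributes at most $\sum_{j<i}\langle\phi_j,\phi_i\rangle$, since $h$ is $1$-Lipschitz.
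- Survival at time $i$ contributes $-h(\langle\phi_i,W_i\rangle)\le1-\langle\phi_i,W_i\rangle$.
- The conditional density of $Y$ contributes at most $\log\sqrt{2e}$, by Lemma 7.1.

Since $W_i=W_0+\sum_{j\le i}\phi_j$, the first three sum to at most $1$. The ratio is thus at most $e\sqrt{2e}<20$.

*Case $i>t$.* The law of $S_t$ does not depend on $z_i$, so condition on $S_t$. The output $\bot$ again has probability at least $1/20$.

Setting $z_i=0$ lowers each $W_j$ with $j\ge i$ by $\phi_i$. This can only increase the survival probabilities, and it preserves $\Sigma(W_n)\preceq4I$. It moves the mean of $Y_n+Y'$ by $-v$ and adds $vv^\top$ to its covariance. Lemma 7.1 bounds the density ratio by $\sqrt{2e}$. This proves (4).

### 7.3 Accuracy analysis

We have $\mathbb EXX^\top\preceq2I$, so $\mathbb E\sum_tz_tz_t^\top\preceq2\Lambda I$. The following hold with probability $1-o(1)$.

- $\|W_0\|_{\rm op}\le2\sqrt d$, since this Gaussian matrix has norm $(\sqrt2+o(1))\sqrt d$.
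- $\sum_tz_tz_t^\top\preceq4\Lambda I$. The summands are independent and lie between $0$ and $I$, so the matrix Chernoff bound [Tro12] gives failure probability at most $d(e/4)^{2\Lambda}$.
- $\langle\phi_t,W_0\rangle\le1/2$ for all $t$. Given the $z_t$, each of these is Gaussian with variance at most $s^2$. In expectation at most $m$ are nonzero, so the failure probability is at most $me^{-2\Lambda}$.

On these events $\langle\phi_t,W_t\rangle\le\frac12+4\Lambda s^2<1$ for every $t$, and $I\preceq\Sigma(W_0)\preceq\Sigma(W_n)\preceq4I$. Only the two coins of probability $1/20$ can then cause an abort. If they do not, the output is
$$\frac Rm\sum_tz_t+\frac R{bm}(Y_0+Y').$$

Since $\Pr[\|X\|>R]\le\alpha^2/32$, Cauchy–Schwarz bounds the bias of the first term by $\alpha/4$. Its total variance is at most $2d/m=o(\alpha^2)$. It is therefore within $\alpha/2$ of the mean with probability $1-o(1)$.

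Given $W_0$ and the $z_t$, the vector $Y_0+Y'$ is a centered Gaussian with covariance at most $5I$. With probability $1-o(1)$, the second term has norm at most
$$\frac{3R\sqrt d}{bm}=\frac3{\sqrt8}\,\alpha\,d^{1/4}\Lambda^{-3/4}<\frac\alpha2.$$
The algorithm succeeds with probability at least $0.9-o(1)$, using $n=O(d^{4/3}/(\alpha^2\varepsilon))$ samples. ∎

## References

- [AJM20] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020.
- [BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
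- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DNPRY10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [ELM26] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.
- [HKM22] S. B. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- [KSU20] G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT 2020.
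- [NT23] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
- [Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
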